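# Optimal Batching for k-Median and k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any point set in $\mathbb{R}^d$, for fixed $d\ge2$, can be partitioned into $O(k/\varepsilon^{d/2})$ batches with the following property. For every set of $k$ centers, sending each batch in one piece to its best center increases the k-median (or k-means) price by a factor of at most $1+\varepsilon$. For k-median, $O(k/\varepsilon^{(d+1)/2})$ batches reduce the error to $\varepsilon$ times the *optimal* price, and the means of these batches form a coreset. Both bounds are tight up to constant factors.

## 1 Introduction

Let $P$ be a weighted set of $n$ points in $\mathbb{R}^d$, where $d$ is a constant. The price of serving $P$ by a set $C$ of at most $k$ centers is $\mathrm{cost}_C(P)=\sum_{p\in P}w_p\,\mathbf d(p,C)^z$. Here $z=1$ for *k-median* and $z=2$ for *k-means*. We write $\mathrm{opt}$ for the smallest possible price. A coreset is a small weighted set whose price is within $1\pm\varepsilon$ of the price of $P$, for every $C$.

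The first coresets of size independent of $n$, due to Har-Peled and Kushal [HK04], have more structure than this definition requires. They are obtained by projecting the points onto lines and cutting every line into *batches*. On each line, all but $k-1$ batches lie inside a single Voronoi cell of $C$. Thus the batches describe the clustering itself, and not only its price.

This suggests studying the batches in their own right. Suppose that $P$ must be partitioned before the centers are known, and that a batch can never be split afterwards. The *loss* of a batch $B$ is

$$\mathrm{loss}_C(B)=\min_{c\in C}\mathrm{cost}_c(B)-\mathrm{cost}_C(B),$$

and the loss of a partition $\mathcal B$ is the sum of the losses of its batches. *How many batches are needed to make the loss small for every $C$?*

Two features separate this from the usual coreset problem. A random sample of $P$ gives no partition. Moreover, all losses are nonnegative, so the errors of different batches cannot cancel.

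**Summaries that partition the input.** The exponential grid of Har-Peled and Mazumdar [HM04] has $O(k\varepsilon^{-d}\log n)$ cells. The logarithm cannot be avoided by any method that bounds the total movement of the points [HK04, Appendix A]. Effros and Schulman [ES04] gave a related decomposition for k-means, of size independent of $n$. The constructions of [HK04] use $O(k^2/\varepsilon^d)$ batches for k-median and $O(k^3/\varepsilon^{d+1})$ for k-means, and were adapted to fair clustering in [HJV19].

The closest work is that of Fiedler and Gritzmann [FG22]. They explicitly lift a clustering of the batches to the input, also under weight constraints, and they reduce the k-means bound to $O(k^2/\varepsilon^{d+1})$. Bounds independent of $d$ are known too, of the form $k^{\mathrm{poly}(1/\varepsilon)}$ [FSS20, CSS23].

Such partitions are common in practice. BIRCH [ZRL96] stores the weight, mean and variance of each batch. In location science, the loss is called the "source C" error of demand aggregation [HR78]; see [ZB99, QS10] for analyses in the plane.

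**Unrestricted coresets.** Sampling gives coresets of size polynomial in $k$ and $1/\varepsilon$ in any dimension; see [HHLX26] for nearly tight bounds. These results do not bound the number of batches. On the line, k-median coresets need $\Omega(k/\varepsilon)$ points [BBH+20].

**Our Results.** We determine the worst-case number of batches up to a factor depending only on $d$, for all $k\ge2$ and all small $\varepsilon$.

| Problem | Allowed error | Earlier constructions | This paper |
|---|---|---|---|
| k-means | $\varepsilon\,\mathrm{cost}_C(P)$ | $O(k^2/\varepsilon^{d+1})$ [FG22] | $\Theta(k/\varepsilon^{\max(1,d/2)})$ |
| k-median | $\varepsilon\,\mathrm{cost}_C(P)$ | $O(k^2/\varepsilon^{d})$ [HK04] | $\Theta(k/\varepsilon^{\max(1,d/2)})$ |
| k-median | $\varepsilon\,\mathrm{opt}$ | $O(k^2/\varepsilon^{d})$ [HK04] | $\Theta(k/\varepsilon^{(d+1)/2})$ |

In particular, for relative error the plane is no harder than the line. The first row is also the optimal size of a summary by weights, means and variances.

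The last row concerns the stronger guarantee that the k-median analysis of [HK04] provides. There we also show that the means of the batches form a coreset with error at most $\varepsilon\,\mathrm{opt}$, and that no partition with asymptotically fewer batches does so. No projection onto lines is needed.

The proofs bound the loss by the gap in Jensen's inequality for a convex function that depends on $C$. For one convex function, a partition with a small gap comes from polytope approximation. We need one partition for all convex functions, and a grid will not do, since the points may crowd around a bisector. We show that, under a mild condition, a partition that is good for all functions needs only a constant factor more parts than one that is good for a single function. A charging argument over nested nets then makes the bounds linear in $k$.

Section 2 treats convex functions. Section 3 proves the upper bounds of the first two rows, and Section 4 that of the third. Section 5 lists open problems. The lower bounds are in Appendix A.

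## 2 Batches for Convex Functions

### 2.1 Preliminaries

Weighted sets are finite, and weights are positive. We denote the total weight of $B$ by $w(B)$ and its mean by $\overline B$. The *gap* of a function $f$ on $B$ is

$$J_f(B)=\sum_{p\in B}w_pf(p)-w(B)f(\overline B),$$

with $J_f(\emptyset)=0$. For a partition, $J_f(\mathcal B)=\sum_{B\in\mathcal B}J_f(B)$.

The gap is linear in $f$. If $f$ is convex, then the gap is nonnegative, and $J_f(B\cup B')\ge J_f(B)+J_f(B')$ for disjoint $B,B'$. So neither splitting a batch nor deleting points increases it. If $\ell\le f$ is affine, then

$$J_f(B)\le\sum_{p\in B}w_p\bigl(f(p)-\ell(p)\bigr).\tag{1}$$

**Definition 2.1** Let $X\subseteq\mathbb R^d$ be convex, and let $\mathcal F$ be a family of convex functions $X\to[-1,1]$ that is closed under convex combinations. We say that $\mathcal F$ has *exponent* $\alpha$ if there is a constant $K\ge1$ with the following property. For every $f\in\mathcal F$ and $\delta\in(0,1]$, every weighted set $Y\subseteq X$ has a partition $\mathcal Y$ into at most $K\delta^{-\alpha}$ parts with $J_f(\mathcal Y)\le\delta\,w(Y)$.

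### 2.2 From One Function to All Functions

Fix a family $\mathcal F$ of exponent $\alpha>1$. Constants in this subsection depend on $d$, $K$ and $\alpha$. Our goal is to remove the dependence of the partition on $f$.

A *test* is a weighted set of at most $d+1$ points of $X$, of total weight at most $1$. The gap of any $f\in\mathcal F$ on a test lies in $[0,2]$. We write $\binom{n}{\le x}=\sum_{0\le i\le x}\binom ni$.

**Lemma 2.2** *Let $0<\delta\le2$, and let $\omega_1,\dots,\omega_v$ be tests. Suppose that for every $\sigma\subseteq\{1,\dots,v\}$ there is $f_\sigma\in\mathcal F$ with $J_{f_\sigma}(\omega_i)\ge\delta$ for $i\in\sigma$, and $J_{f_\sigma}(\omega_i)\le\delta/2$ for $i\notin\sigma$. Then $v=O(\delta^{-\alpha})$.*

*Proof:* Let $Y$ consist of the points of all the tests, together with each mean $\overline{\omega_i}$ with weight $w(\omega_i)$. Weights of coinciding points are added, so $w(Y)\le2v$.

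Apply Definition 2.1 to the average of all the $f_\sigma$. This gives a partition $\mathcal Y$ of $Y$ into $M=O(\delta^{-\alpha})$ parts, on which the average has gap at most $\delta v/800$. By linearity and Markov's inequality, at least half of the sets $\sigma$ satisfy $J_{f_\sigma}(\mathcal Y)\le\delta v/400$.

Fix such a $\sigma$. Define $g_\sigma:Y\to\mathbb R$ on each part to be an affine function supporting $f_\sigma$ at the mean of that part. Such a function exists on the convex hull of the part, since the mean is in its relative interior. Then

$$\sum_i|J_{f_\sigma}(\omega_i)-J_{g_\sigma}(\omega_i)|\le\sum_{y\in Y}w_y\bigl(f_\sigma(y)-g_\sigma(y)\bigr)=J_{f_\sigma}(\mathcal Y)\le\frac{\delta v}{400}.$$

Hence $\sigma$ differs from $\{i: J_{g_\sigma}(\omega_i)>3\delta/4\}$ in at most $v/100$ elements.

The functions that are affine on every part form a linear space of dimension at most $(d+1)M$. As $g$ ranges over this space, the sets $\{i:J_g(\omega_i)>3\delta/4\}$ have VC-dimension at most $M'=(d+1)M+1$. By Sauer's lemma,

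$$2^{v-1}\le\binom v{\le M'}\binom v{\le v/100}.$$

If $v\ge100M'$, the right side is at most $2^{v/5}$, a contradiction. ■

The next lemma is the disambiguation argument of Alon *et al.* [AHHM21]. We repeat the proof because we need the bound in terms of $n/v$. A family $H\subseteq\{0,1,*\}^n$ *shatters* a set of coordinates if every 0/1 pattern on them occurs in $H$.

**Lemma 2.3** *Let $1\le v\le n$, and suppose that $H\subseteq\{0,1,*\}^n$ shatters no set of more than $v$ coordinates. Then there is $H^+\subseteq\{0,1\}^n$, with $\log_2|H^+|\le v\log_2^2(en/v)$, such that every $h\in H$ agrees with some member of $H^+$ outside its stars.*

*Proof:* Let $s(G)$ be the number of sets shattered by a family $G$. For a coordinate $i$, let $G_b=\{g\in G:g_i=b\}$. A set shattered by $G_0$ or $G_1$ avoids $i$ and is shattered by $G$. If both shatter it, then $G$ also shatters its union with $\{i\}$. Thus $s(G_0)+s(G_1)\le s(G)$.

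Given $h$, start with $G=H$ and scan the coordinates. At coordinate $i$, let $b$ be the bit maximizing $s(G_b)$, with ties resolved to $0$. If $h_i\in\{b,*\}$, output $b$. Otherwise output $1-b$, replace $G$ by $G_{1-b}$, and call $i$ an exception.

Each exception at least halves $s(G)$, and $s(G)\ge1$ since $h\in G$. So there are at most $u=\log_2\binom n{\le v}$ exceptions, and their positions determine the output. There are therefore at most $\binom n{\le u}\le(en/u)^u$ outputs. The claim follows from $v\le u\le v\log_2(en/v)$. ■

**Lemma 2.4** *Let $0<\eta\le1$ and $N\ge\eta^{-\alpha}$. Let $\omega_1,\dots,\omega_N$ be independent draws from a finitely supported distribution on tests, such that $\mathbf E\,J_f(\omega_1)\le\eta$ for all $f\in\mathcal F$. Then $\mathbf E\sup_{f\in\mathcal F}\sum_tJ_f(\omega_t)=O(\eta N)$.*

*Proof:* Let $\omega'_1,\dots,\omega'_N$ be a second, independent sample. By Jensen's inequality, the quantity to be bounded is at most

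$$12\eta N+\mathbf E\sup_f\sum_t\bigl(J_f(\omega_t)-12J_f(\omega'_t)\bigr).$$

Generate the two samples by first drawing $N$ pairs of tests, and then tossing a fair coin for each pair to decide which member is $\omega_t$. Condition on the pairs.

Consider the levels $\delta_i=2^i\eta\le2$, for $i\ge0$. At level $i$, a function $f$ labels each of the $2N$ tests. The label is $1$ if the gap is at least $\delta_i$, it is $0$ if the gap is at most $\delta_i/2$, and it is $*$ otherwise. By Lemma 2.2, these labelings only shatter sets of size $O(\delta_i^{-\alpha})=O(N2^{-i\alpha})$. By Lemma 2.3, they have completions in a set $H_i^+$ with

$$\ln|H_i^+|=O\bigl(N2^{-i\alpha}(i+1)^2\bigr).$$

Let $b_i\in H_i^+$ complete the labeling given by $f$. Summing geometric series shows that each of the $2N$ tests $\omega$ satisfies $J_f(\omega)-\eta\le\sum_i\delta_ib_i(\omega)\le4J_f(\omega)$. Therefore

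$$\sup_f\sum_t\bigl(J_f(\omega_t)-12J_f(\omega'_t)\bigr)\le\eta N+\sum_i\delta_i\max_{b\in H_i^+}Z_b,\qquad Z_b=\sum_t\bigl(b(\omega_t)-3b(\omega'_t)\bigr).$$

For a fixed $b$, the terms of $Z_b$ are independent. Each is identically $0$, identically $-2$, or uniform on $\{1,-3\}$. Since $e^{1/2}+e^{-3/2}<2$, we have $\mathbf E\,e^{Z_b/2}\le1$. It follows that $\mathbf E\max_{b\in H_i^+}Z_b\le2\ln|H_i^+|$. The levels thus contribute $O(\eta N)\sum_i2^{i(1-\alpha)}(i+1)^2=O(\eta N)$, because $\alpha>1$. ■

We now use duality, random rounding and repeated halving. This scheme is familiar from partitions and spanning trees with low crossing number [Mat92, Har09].

**Theorem 2.5** *Let $\mathcal F$ have exponent $\alpha>1$, and let $0<\eta\le1$. Every weighted set $P\subseteq X$ has a partition $\mathcal B$ into $O(\eta^{-\alpha})$ batches such that $J_f(\mathcal B)\le\eta\,w(P)$ for all $f\in\mathcal F$ simultaneously.*

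*Proof:* Assume $w(P)=1$. It suffices to achieve gap $O(\eta)$. We first cover half of the weight.

Let $m=\lceil K\eta^{-\alpha}\rceil$ and $N=2m$. Each point heavier than $1/m$ becomes a batch by itself. Let $P'$ be the set of the other points. Call a partition of $P'$ *balanced* if it is a list of $N$ possibly empty sets, each of weight at most $2/m$. Every $f\in\mathcal F$ has gap at most $\eta$ on some balanced partition. Indeed, take the partition of Definition 2.1, and split each part of weight $x$ into at most $xm+1$ pieces.

There are finitely many balanced partitions $\Pi$. The vectors $(J_f(\Pi))_\Pi$, for $f\in\mathcal F$, form a convex set. This set misses the open orthant in which all coordinates exceed $\eta$. A separating hyperplane gives a distribution on balanced partitions with $\mathbf E\,J_f(\Pi)\le\eta$ for every $f$.

Let $G$ be a uniformly random member of a partition drawn from this distribution. Then $\mathbf E\,J_f(G)\le\eta/N$, and each point of $P'$ is in $G$ with probability $1/N$. Draw independent copies $G_1,\dots,G_N$ of $G$.

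Multiply the weights in $G_t$ by $m/2$, so that their sum is at most $1$. The nonnegative weightings of $G_t$ with this sum and with mean $\overline{G_t}$ form a polytope defined by $d+1$ equations. Its vertices are tests. Writing our weighting as an average of vertices gives a random test $\omega_t$ with $\mathbf E[J_f(\omega_t)\mid G_t]=\frac m2J_f(G_t)$ for all $f$. In particular, $\mathbf E\,J_f(\omega_t)\le\eta$. By Jensen's inequality and Lemma 2.4,

$$\mathbf E\sup_f\sum_tJ_f(G_t)\le\frac2m\,\mathbf E\sup_f\sum_tJ_f(\omega_t)=O(\eta).$$

The expected weight of $P'\setminus\bigcup_tG_t$ is at most $1/e$. Since $2/e+1/4<1$, Markov's inequality gives an outcome in which this weight is at most $1/2$ and the supremum is $O(\eta)$. Delete repeated points to make the sets $G_t$ disjoint. We now have $O(\eta^{-\alpha})$ batches that cover at least half of the weight, with gap $O(\eta)$.

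Repeat this on the uncovered points, using accuracy $\eta_i=(3/2)^i\eta$ in round $i=0,1,\dots$. Round $i$ starts with weight at most $2^{-i}$. It creates $O(\eta_i^{-\alpha})$ batches, with gap $O(2^{-i}\eta_i)$. Both quantities decrease geometrically. Once $\eta_i>1$, the remaining weight is at most $\eta$, and the remaining points form one batch of gap at most $2\eta$. ■

### 2.3 Lipschitz Functions

A convex $L$-Lipschitz function on a convex set extends to such a function on $\mathbb R^d$, by the formula $\inf_y(f(y)+L\|x-y\|)$. So the domain plays no role below. For related one-dimensional quantization bounds, see [LMP19].

**Lemma 2.6** *Let $0<\eta\le1$. A weighted set $P$ of diameter at most $r$ has a partition $\mathcal B$ into $O(\eta^{-\max(1,d/2)})$ batches such that $J_f(\mathcal B)\le\eta\,Lr\,w(P)$ for every $L$ and every convex $L$-Lipschitz $f$.*

*Proof:* Normalize so that $L=r=w(P)=1$. It suffices to achieve gap $O(\eta)$.

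*The case $d\ge3$.* Let $X$ be the convex hull of $P$. Let $\mathcal F$ consist of the convex 1-Lipschitz functions that vanish at a fixed point of $X$. By Theorem 2.5, it is enough to show that $\mathcal F$ has exponent $d/2$. This is the classical argument of [Dud74, BI75], in Minty's coordinates [Min62].

For each $y\in Y$, choose a subgradient $g_y$ of $f$ at $y$, with $\|g_y\|\le1$. Group the points according to the cell containing $y+g_y$, in a grid with cells of diameter $\sqrt\delta$. There are $O(\delta^{-d/2})$ groups. For $x,y$ in the same group,

$$f(y)-f(x)-\langle g_x,y-x\rangle\le\langle g_y-g_x,y-x\rangle\le\tfrac14\|(y+g_y)-(x+g_x)\|^2\le\delta.$$

Fix one $x$ in each group and apply (1).

*The case $d\le2$.* We may assume $d=2$. We use an adaptive cover, in the manner of Birman and Solomyak [BS67] and of Rozenblum's later variant based on Besicovitch's theorem.

Rotate so that no two points share a coordinate. Make each point heavier than $\eta$ a batch, and remove it. If the remaining weight is at most $\eta$, one more batch suffices. Otherwise, around each remaining point, take the smallest closed axis-parallel square centered at it that contains weight more than $\eta$. This square has side at most $2$. It contains weight at most $5\eta$, as at most four points lie on its boundary.

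By Besicovitch's covering theorem, some of these squares cover all the remaining points, with every point of the plane in $O(1)$ of them. Their number is thus $O(1/\eta)$. Assign each point to a chosen square containing it. This defines the batches.

By mollification, we may assume that $f$ is smooth. Consider a chosen square $S$ of side $s$. Choose $(x_0,y_0)\in S$ such that

$$\int f_{xx}(x,y_0)\,dx\le\frac1s\iint_Sf_{xx}\qquad\text{and}\qquad\int f_{yy}(x_0,y)\,dy\le\frac1s\iint_Sf_{yy},$$

where the single integrals run across $S$. Along these two segments, $f$ exceeds its tangent plane at $(x_0,y_0)$ by at most $\iint_Sf_{xx}$ and $\iint_Sf_{yy}$, respectively. Convexity gives $|f_{xy}|\le\frac12\Delta f$, where $\Delta$ is the Laplacian. So, on $S$,

$$|f(x,y)-f(x,y_0)-f(x_0,y)+f(x_0,y_0)|\le\tfrac12\iint_S\Delta f.$$

Thus $f$ exceeds the tangent plane by at most $\frac32\iint_S\Delta f$ on all of $S$. By (1) and the bounded overlap, the total gap is $O(\eta)$ times the integral of $\Delta f$ over a disk of radius $3$. By the divergence theorem, that integral is at most $6\pi$. ■

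The next lemma replaces the diameter by the average distance to the origin.

**Lemma 2.7** *Let $0<\eta\le1$. A weighted set $P$ has a partition $\mathcal B$ into $O(\eta^{-(d+1)/2})$ batches such that $J_f(\mathcal B)\le\eta L\sum_{p\in P}w_p\|p\|$ for every $L$ and every convex $L$-Lipschitz $f$.*

*Proof:* Assume $L=1$ and $f(0)=0$. A point at the origin becomes its own batch. Split the other points among $2d$ cones, according to a coordinate of largest absolute value and its sign. We may then assume that $P$ lies in the cone $\{x:x_d=\|x\|_\infty>0\}$.

*One function.* Fix $f$ and $\delta\in(0,1]$. For $p\in P$, let $\ell_p(x)=\langle g_p,x\rangle-b_p$ support $f$ at $p$, so that $\|g_p\|\le1$. Scan the points by increasing $b_p$. *Keep* $p$ unless some previously kept $q$ has $f(p)-\ell_q(p)\le\delta\|p\|$. In that case, put $p$ in the batch of $q$. By (1), the resulting gap is at most $\delta\sum_p w_p\|p\|$.

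We count the kept points by a cap-volume argument, as is usual in polytope approximation. Suppose that $p$ is kept after $q$, and let $u=p/\|p\|$. Since $b_q\le b_p$, we have $\langle g_p-g_q,u\rangle>\delta$. Hence the cap

$$\{x:\|x-g_p\|\le1,\ \langle x-g_p,u\rangle\ge1-\delta\}$$

misses the unit ball around $g_q$. The caps of the kept points are therefore disjoint. Each has volume $\Omega(\delta^{(d+1)/2})$ and lies in the ball of radius $2$. So $O(\delta^{-(d+1)/2})$ points are kept.

*All functions.* The map $\pi(x)=(x_1,\dots,x_{d-1},1)/x_d$ is a bijection from the cone onto $X=[-1,1]^{d-1}\times(0,\infty)$. Give $\pi(p)$ the weight $w_pp_d$, and define

$$F(\pi(x))=\frac{f(x)}{\sqrt d\,x_d}\in[-1,1].$$

For every weighted set $B$ in the cone, the mean of $\pi(B)$ is $\pi(\overline B)$. It follows that

$$J_F(\pi(B))=J_f(B)/\sqrt d.$$

In particular, $F$ is convex. Since $p_d\le\|p\|\le\sqrt d\,p_d$, the first part shows that the family of all such $F$ has exponent $(d+1)/2$. For $d\ge2$, apply Theorem 2.5 to $\pi(P)$ and pull the partition back.

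For $d=1$, the function $f(x)/x$ is nondecreasing, so $F$ is monotone. Cut $\pi(P)$ into $O(1/\eta)$ consecutive runs, each of which is a single point or has weight at most $\eta\,w(\pi(P))/2$. The gap of a run is at most its weight times the oscillation of $F$ on it. These oscillations add up to at most $2$. ■

## 3 Batches for k-Median and k-Means

### 3.1 Preliminaries

The following lemma connects the loss to the gap.

**Lemma 3.1** *Let $C'\subseteq C$ contain a nearest center of each point of a batch $B$. Let $f_c$, for $c\in C'$, be convex functions on the convex hull of $B$. Suppose that there is a function $\phi$ with $f_c(p)=\phi(p)-\|p-c\|^z$ for all $p\in B$ and $c\in C'$. Then $\mathrm{loss}_C(B)\le J_f(B)$, where $f=\max_{c\in C'}f_c$.*

*Proof:* Choose $c$ with $f_c(\overline B)=f(\overline B)$. On $B$ we have $f(p)=\phi(p)-\mathbf d(p,C)^z$. By Jensen's inequality for $f_c$,

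$$\mathrm{cost}_c(B)-\mathrm{cost}_C(B)=\sum_{p\in B}w_p\bigl(f(p)-f_c(p)\bigr)\le\sum_{p\in B}w_pf(p)-w(B)f_c(\overline B)=J_f(B).\qquad■$$

**Cells.** If $\mathrm{opt}=0$, then $P$ has at most $k$ points and there is nothing to prove. Otherwise, let $V=\mathrm{opt}/k$. Let $A\subset\mathbb R^d$ be a finite nonempty set minimizing $\mathrm{cost}_A(P)+V|A|$. (Solutions that extra centers cannot improve much are also the starting point of [FSS20, CSS23].) Then $|A|\le2k$ and $\mathrm{cost}_A(P)\le2kV$. Each point of $P\cap A$ becomes a batch by itself, and is ignored from now on.

The *scale* of a point $p$ is the power of two $r(p)$ with $r(p)\le\mathbf d(p,A)<2r(p)$. Divide the points of scale $r$ by a grid whose cubes have diameter $r/2$. The nonempty classes are the *cells*, and $r_Q$ denotes the scale of the cell $Q$. Adding one point of $Q$ to $A$ would reduce the price by at least $w(Q)r_Q^z/2$. By the choice of $A$,

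$$w(Q)r_Q^z\le2V\qquad\text{and}\qquad\sum_Qw(Q)r_Q^z\le2kV.\tag{2}$$

**Anchors.** *Nested nets* of a finite set $Z$ are subsets $Z_r$, one for each power of two $r$, with three properties. We have $Z_{2r}\subseteq Z_r$; distinct points of $Z_r$ are at distance at least $r$; and every point of $Z$ is at distance less than $r$ from $Z_r$. They are built greedily, starting from large $r$.

Fix nested nets of $A$. For each cell $Q$, choose an *anchor* $a\in A_{r_Q}$ within distance $3r_Q$ of some point of $Q$. Then

$$r_Q\le\|p-a\|\le4r_Q\qquad\text{for all }p\in Q.\tag{3}$$

In particular, an anchor has $O(1)$ cells of each scale. Let $W_a$ be the total weight of the cells of $a$, and let $R_a$ be their largest scale. Note that $a\in A_r$ for all $r\le R_a$.

**Counting the centers.** Fix a set $C$ of at most $k$ centers. A center $c$ is *close* to a cell $Q$ if $\mathbf d(c,Q)\le3r_Q/4$. Let $\kappa_Q$ be the number of centers close to $Q$. For an anchor $a$, let $\Sigma_a$ be the set of powers of two $\rho\le16R_a$ such that some $c\in C$ has $\rho/2<\|c-a\|\le\rho$. The second bound below is a charging argument of the kind used for net-trees [HM06].

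**Lemma 3.2** *We have $\sum_Q\kappa_Q=O(k)$ and $\sum_a|\Sigma_a|=O(k)$.*

*Proof:* If $c$ is close to $Q$, then $r_Q/4\le\mathbf d(c,A)\le3r_Q$. For a given $c$, this leaves $O(1)$ scales, and $O(1)$ grid cubes at each of them. The first bound follows.

For the second, take nested nets of $Z=A\cup C$. Let $\rho\in\Sigma_a$, with witness $c$. Choose points of $Z_{\rho/8}$ within distance $\rho/8$ of $a$ and of $c$. They are distinct and less than $2\rho$ apart, so one of them, say $y$, is not in $Z_{2\rho}$. Charge the pair $(a,\rho)$ to $y$.

A given $y$ lies in $Z_{\rho/8}\setminus Z_{2\rho}$ for at most four values of $\rho$. For each such $\rho$, the anchors that charge $y$ belong to $A_{\rho/16}$ and are within distance $2\rho$ of $y$. By packing, there are $O(1)$ of them. Finally, $|Z|\le3k$. ■

### 3.2 Construction

Let $\alpha=\max(1,d/2)$. For a cell $Q$ with anchor $a$, define

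$$b_Q=\min\bigl(W_a,\ V/r_Q^z\bigr)\qquad\text{and}\qquad s_Q=w(Q)/b_Q.$$

The number $s_Q$ plays the role of a sensitivity [LS10]. By (2), $s_Q\le2$ and $\sum_Qs_Q\le4k$.

A cell is *light* if $s_Q\le\varepsilon$, and *heavy* otherwise. For each anchor, the union of its light cells is one batch. Each heavy cell is partitioned by Lemma 2.6, with $\eta=\varepsilon/s_Q$. Thus a convex $L$-Lipschitz function has total gap at most

$$\varepsilon\,b_Q\,r_Q\,L\tag{4}$$

on the batches of a heavy cell $Q$.

Let $\mathcal B$ be the resulting partition. Since $\alpha\ge1$, its size is $O(k)+\sum_QO\bigl((s_Q/\varepsilon)^\alpha\bigr)=O(k/\varepsilon^\alpha)$.

### 3.3 Correctness

Fix $C$. Send the light batch of each anchor to a center nearest to that anchor, and send every other batch to its best center. The *excess* of a cell is the resulting increase in the price of its points. The loss of $\mathcal B$ is at most the total excess.

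For a cell $Q$ with anchor $a$, let $C_Q$ be the set of centers that are nearest to some point of $Q$. Let $\rho_Q=\max_{c\in C_Q}\|c-a\|$. By (3) and the triangle inequality,

$$\rho_Q\le\mathbf d(a,C)+8r_Q.\tag{5}$$

Set $\Lambda_Q=\min(r_Q,\rho_Q)$ for k-median, and $\Lambda_Q=r_Q\rho_Q$ for k-means.

**Lemma 3.3** *The excess of $Q$ is $O(\varepsilon)\,(b_Q\Lambda_Q+V\kappa_Q)$.*

*Proof:* Place the origin at the anchor, and write $r=r_Q$.

Suppose that $Q$ is light and is sent to $c_0$. Let $c$ be a center nearest to $p\in Q$. Since $\|c_0\|\le\|c\|$,

$$\|p-c_0\|^z-\|p-c\|^z\le(\|p\|+\|c\|)^z-\bigl|\|p\|-\|c\|\bigr|^z.$$

The right side is $2\min(\|p\|,\|c\|)$ for $z=1$, and $4\|p\|\|c\|$ for $z=2$. In both cases it is $O(\Lambda_Q)$. The claim follows, as $w(Q)\le\varepsilon b_Q$.

Suppose that $Q$ is heavy and $z=2$. The functions $f_c(x)=\|x\|^2-\|x-c\|^2$, for $c\in C_Q$, are affine and $2\rho_Q$-Lipschitz. Apply Lemma 3.1 and (4).

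Finally, suppose that $Q$ is heavy and $z=1$. Let $C^\circ$ be the set of centers of $C_Q$ that are close to $Q$. Consider $c\in C_Q\setminus C^\circ$. On the convex hull of $Q$, we have $\|x\|\ge r/2$ and $\|x-c\|\ge r/4$. We claim that there the function $\|x\|-\|x-c\|$ has gradient $O(\Lambda_Q/r)$ and Hessian $O(\Lambda_Q/r^2)$.

To see this, recall that the $j$th derivatives of the norm are $O(r^{1-j})$ at distance at least $r/4$ from the origin. If $\|c\|\ge r/4$, then $\Lambda_Q\ge r/4$, and we bound the two terms separately. If $\|c\|<r/4$, then $\|c\|\le\Lambda_Q$, and we apply the mean value theorem on the segment from $x$ to $x-c$.

Pick $q\in Q$ and a large constant $K_1$. For $c\in C_Q$, let $f_c(x)=\phi(x)-\|x-c\|$, where

$$\phi(x)=\|x\|+\sum_{c'\in C^\circ}\|x-c'\|+K_1\frac{\Lambda_Q}{r^2}\|x-q\|^2.$$

Each $f_c$ is convex on the convex hull of $Q$. For $c\in C^\circ$, the subtracted term cancels a term of $\phi$. For the other centers, convexity follows from the Hessian bound. All the $f_c$ are $O(\Lambda_Q/r+\kappa_Q)$-Lipschitz on the hull. Apply Lemma 3.1 and (4), and use $b_Qr\le V$. ■

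**Theorem 3.4** *Let $P$ be a weighted set in $\mathbb R^d$, let $0<\varepsilon\le1$, and let $z\in\{1,2\}$. There is a partition $\mathcal B$ of $P$ into $O(k/\varepsilon^{\max(1,d/2)})$ batches such that $\mathrm{loss}_C(\mathcal B)\le\varepsilon\,\mathrm{cost}_C(P)$ for every set $C$ of at most $k$ centers.*

*Proof:* We sum $b_Q\Lambda_Q$ over the cells of one anchor $a$. Let $D=\mathbf d(a,C)$.

If $r_Q\le D$, then (5) gives $b_Q\Lambda_Q\le9W_ar_QD^{z-1}$. There are $O(1)$ cells per scale, so these cells contribute $O(W_aD^z)$.

If $r_Q>D$, then $\rho_Q\le9r_Q$ and $b_Q\Lambda_Q\le V\rho_Q/r_Q$. Cells with $\rho_Q=0$ contribute nothing. For the others, round $\rho_Q$ up to a power of two $\rho$. Then $\rho\le16r_Q$, so $\rho\in\Sigma_a$. For a fixed $\rho$, the sum of $\rho/r$ over the scales $r\ge\rho/16$ is $O(1)$. So these cells contribute $O(V|\Sigma_a|)$.

Every point $p$ satisfies $D^z\le2\|p-a\|^z+2\,\mathbf d(p,C)^z$. By (2) and (3), it follows that $\sum_aW_a\,\mathbf d(a,C)^z=O(kV+\mathrm{cost}_C(P))$. Lemmas 3.2 and 3.3 now give

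$$\mathrm{loss}_C(\mathcal B)=O(\varepsilon)\bigl(kV+\mathrm{cost}_C(P)\bigr).$$

Since $kV=\mathrm{opt}\le\mathrm{cost}_C(P)$, it remains to divide $\varepsilon$ by a constant. ■

Let $\mathcal S(\mathcal B)$ be the set of means of the batches, where $\overline B$ has weight $w(B)$. For k-means, let $E=\sum_{B\in\mathcal B}\sum_{p\in B}w_p\|p-\overline B\|^2$. The standard identity for squared distances gives

$$\mathrm{cost}_C(\mathcal S(\mathcal B))+E=\mathrm{cost}_C(P)+\mathrm{loss}_C(\mathcal B).$$

So the loss is exactly the error of the summary by weights, means and variances.

**Corollary 3.5** *For k-means, the partition of Theorem 3.4 satisfies $\mathrm{cost}_C(P)\le\mathrm{cost}_C(\mathcal S(\mathcal B))+E\le(1+\varepsilon)\,\mathrm{cost}_C(P)$ for every set $C$ of at most $k$ centers.*

## 4 A Coreset of Means for k-Median

We now ask for error at most $\varepsilon\,\mathrm{opt}$, however expensive $C$ is. For k-means with $k\ge2$, this forces all batches to be single points. Indeed, take two centers whose bisector separates two points of a batch, and move the centers apart; the loss grows without bound. In this section, therefore, $z=1$.

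### 4.1 Construction

We use the cells and anchors of Section 3.1. For each anchor, scan the scales in increasing order, collecting all the cells of the anchor at each scale. Whenever the sum of $w(Q)r_Q$ over the collected cells reaches $V$, declare their union a *shell* and start again. The cells left at the end form one more shell.

By (2) and (3), there are $O(k)$ shells, and a shell $U$ with anchor $a$ has $\sum_{p\in U}w_p\|p-a\|=O(V)$. Partition each shell by Lemma 2.7, with the origin at its anchor and with $\eta=\varepsilon$. The resulting partition $\mathcal B$ has $O(k/\varepsilon^{(d+1)/2})$ batches. A convex $L$-Lipschitz function has total gap

$$O(\varepsilon VL)\tag{6}$$

on the batches of any one shell.

### 4.2 Correctness

A batch may now span many scales, and its mean may lie next to a center that is far from all its points. We handle this by rounding off the tip of the distance function. For $\rho>0$ and $t=\rho/16$, define

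$$h_{c,\rho}(x)=\begin{cases}\|x-c\|&\text{if }\|x-c\|\ge t,\\[2pt] \dfrac{t^2+\|x-c\|^2}{2t}&\text{otherwise,}\end{cases}\qquad\qquad\psi_\rho(x)=\sqrt{\rho^2+\|x\|^2}.$$

Both functions are convex, continuously differentiable and 1-Lipschitz.

**Lemma 4.1** *There is a constant $K_2$ such that $K_2\psi_\rho-h_{c,\rho}$ is convex whenever $\|c\|\le\rho$.*

*Proof:* Along any line, both functions are $C^1$ and piecewise $C^2$. So it suffices to compare their second derivatives. Let $x^\perp$ be the component of $x$ orthogonal to the direction of the line. Then $\psi_\rho''=(\rho^2+\|x^\perp\|^2)/\psi_\rho^3$. Also, $\psi_\rho(x)\le2\rho+\|x-c\|$.

If $\|x-c\|>t$, then $h_{c,\rho}''=\|(x-c)^\perp\|^2/\|x-c\|^3$. The numerator is at most $2(\rho^2+\|x^\perp\|^2)$, and $\psi_\rho(x)\le33\|x-c\|$. Hence $h_{c,\rho}''\le2\cdot33^3\,\psi_\rho''$.

If $\|x-c\|<t$, then $h_{c,\rho}''=16/\rho$. Here $\psi_\rho\le3\rho$, so $\psi_\rho''\ge1/(27\rho)$. ■

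**Theorem 4.2** *Let $P$ be a weighted set in $\mathbb R^d$, and let $0<\varepsilon\le1$. There is a partition $\mathcal B$ of $P$ into $O(k/\varepsilon^{(d+1)/2})$ batches such that, for k-median and every set $C$ of at most $k$ centers,*

$$\mathrm{loss}_C(\mathcal B)\le\varepsilon\,\mathrm{opt}\qquad\text{and}\qquad\bigl|\mathrm{cost}_C(\mathcal S(\mathcal B))-\mathrm{cost}_C(P)\bigr|\le\varepsilon\,\mathrm{opt}.$$

*Proof:* Fix $C$ and a shell $U$, and place the origin at its anchor $a$. Let $r^-$ and $r^+$ be the smallest and largest scales in $U$. Let $C_U$ be the set of centers nearest to some point of the convex hull of $U$. As in (5), the norms of these centers lie in an interval of length $8r^+$.

For $c\in C_U$, let $\rho_c$ be the smallest power of two that is at least $\max(\|c\|,r^-)$. Let $\Gamma_U$ be the set of these values. Let $C_U^\circ$ be the set of centers of $C_U$ that are close to some cell of $U$. Define $h_c(x)=\|x-c\|$ for $c\in C_U^\circ$, and $h_c=h_{c,\rho_c}$ for the other centers of $C_U$.

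We claim that $h_c(p)=\|p-c\|$ for all $p\in U$. Indeed, if $c\notin C_U^\circ$, then $\|p-c\|>\frac34r(p)\ge\frac34r^-$. Moreover, $\|c\|\le\|p-c\|+4r(p)\le7\|p-c\|$. Hence $\rho_c\le14\|p-c\|$, which proves the claim.

Let

$$\phi=\sum_{c\in C_U^\circ}h_c+K_2\sum_{\rho\in\Gamma_U}\psi_\rho,\qquad f_c=\phi-h_c,\qquad f=\max_{c\in C_U}f_c.$$

By Lemma 4.1, all these functions are convex. They are $O(L_U)$-Lipschitz, where $L_U=|C_U^\circ|+|\Gamma_U|$.

Consider a batch $B\subseteq U$. Lemma 3.1 gives $\mathrm{loss}_C(B)\le J_f(B)$. By convexity of the norm,

$$w(B)\,\mathbf d(\overline B,C)\le\min_{c\in C}\mathrm{cost}_c(B)\le\mathrm{cost}_C(B)+J_f(B).$$

For the other direction, let $c\in C_U$ be nearest to $\overline B$. Put $u=\|\overline B-c\|$ and $y=\mathrm{cost}_c(B)/w(B)$, so that $u\le y$. We claim that $h_c(\overline B)\le(y+u)/2$. This is clear if $h_c(\overline B)=u$. Otherwise $u<t\le y$, where $t=\rho_c/16$, and then $h_c(\overline B)=(t^2+u^2)/(2t)\le(t+u)/2$. Consequently,

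$$\mathrm{cost}_C(B)-w(B)\,\mathbf d(\overline B,C)\le w(B)(y-u)\le2J_{h_c}(B)\le2J_\phi(B).$$

The last step holds because $\phi-h_c$ is convex.

By (6), the shell contributes $O(\varepsilon VL_U)$ to each of the two errors. It remains to show that $\sum_UL_U=O(k)$.

Each cell is in a single shell, so $\sum_U|C_U^\circ|\le\sum_Q\kappa_Q=O(k)$. The set $\Gamma_U$ has $O(1)$ elements that are at least $r^+$, because the norms lie in an interval of length $8r^+$. Apart from these and $r^-$, its elements lie in $\Sigma_a\cap(r^-,r^+)$. The intervals $(r^-,r^+)$ of different shells of $a$ are disjoint. By Lemma 3.2, $\sum_U|\Gamma_U|=O(k)$.

Both errors are thus $O(\varepsilon kV)=O(\varepsilon\,\mathrm{opt})$. Dividing $\varepsilon$ by a constant completes the proof. ■

## 5 Conclusions

Theorems 3.4, 4.2 and A.2 determine how many indivisible batches are needed for clustering in fixed dimension. Our proofs establish existence only, and we make no claim about running time. Several questions remain.

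1. Can partitions of optimal size be computed in near-linear time? The main obstacle is the duality step in Theorem 2.5.
2. The batches of [FG22] also support constraints on the cluster weights. How many batches are needed in that setting?
3. Suppose that the means of the batches only have to approximate the k-median price within a factor of $1\pm\varepsilon$. Then the errors of different batches may cancel, and our lower bound does not apply. Can the bound of Theorem 4.2 be reduced in this case?

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proc. FOCS*, 2021.

[BBH+20] D. Baker, V. Braverman, L. Huang, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering in graphs of bounded treewidth. In *Proc. ICML*, 2020.

[BI75] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

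[BS67] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73, 1967.

[CSS23] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: Sketches and approximation. In *Proc. FOCS*, 2023. arXiv:2310.04076.

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[ES04] M. Effros and L. J. Schulman. Deterministic clustering with data nets. ECCC technical report, 2004.

[FG22] M. Fiedler and P. Gritzmann. Coresets for weight-constrained anisotropic assignment and clustering. arXiv:2203.10864, 2022.

[FSS20] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for k-means, PCA, and projective clustering. *SIAM J. Comput.*, 49, 2020.

[Har09] S. Har-Peled. Approximating spanning trees with low crossing number. Manuscript, 2009.

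[HHLX26] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[HJV19] L. Huang, S. H.-C. Jiang, and N. K. Vishnoi. Coresets for clustering with fairness constraints. In *Proc. NeurIPS*, 2019.

[HK04] S. Har-Peled and A. Kushal. Smaller coresets for k-median and k-means clustering. Manuscript, November 2004. Journal version in *Discrete Comput. Geom.*, 37, 2007.

[HM04] S. Har-Peled and S. Mazumdar. Coresets for k-means and k-median clustering and their applications. In *Proc. STOC*, pages 291–300, 2004.

[HM06] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35, 2006.

[HR78] E. L. Hillsman and R. Rhoda. Errors in measuring distances from populations to service centers. *Ann. Regional Sci.*, 12, 1978.

[LMP19] V. Lemaire, T. Montes, and G. Pagès. New weak error bounds and expansions for optimal quantization. arXiv:1903.10330, 2019.

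[LS10] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *Proc. SODA*, 2010.

[Mat92] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8, 1992.

[Min62] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[QS10] L. Qi and Z.-J. M. Shen. Worst-case analysis of demand point aggregation for the Euclidean p-median problem. *European J. Oper. Res.*, 202:434–443, 2010.

[ZB99] P. Zhao and R. Batta. Analysis of centroid aggregation for the Euclidean distance p-median problem. *European J. Oper. Res.*, 113:147–168, 1999.

[ZRL96] T. Zhang, R. Ramakrishnan, and M. Livny. BIRCH: An efficient data clustering method for very large databases. In *Proc. SIGMOD*, 1996.

## A Lower Bounds on the Number of Batches

The instances below have rational weights. After scaling, a point of weight $w$ can be viewed as $w$ unit points, and we allow these to go to different batches. So the bounds also hold for unweighted multisets. In this appendix, $n$ is the number of distinct points.

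**Lemma A.1** *Suppose that a random set $C$ satisfies $\mathbf E\,\mathrm{loss}_C(\{p,q\})\ge\gamma$ for all distinct $p,q\in P$, taken with their full weights. Then every partition $\mathcal B$ into at most $n/2$ batches has $\mathbf E\,\mathrm{loss}_C(\mathcal B)\ge\gamma n/4$.*

*Proof:* A batch contains some fraction of each point. As long as it contains positive fractions of two distinct points, remove the same fraction $\theta$ of both, with $\theta$ as large as possible. Each batch is left with at most one point. So the values $\theta$, over all batches, add up to at least $(n-|\mathcal B|)/2\ge n/4$.

As a function of the weights of a batch, the loss is a nonnegative minimum of linear functions. It is therefore homogeneous and superadditive. Hence $\mathrm{loss}_C(\mathcal B)$ is at least the sum of $\theta\cdot\mathrm{loss}_C(\{p,q\})$ over the removed pairs. Now take expectations. ■

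**Theorem A.2** *Let $k\ge2$, and let $\varepsilon$ be smaller than a suitable constant depending on $d$.*

*(i) For $z\in\{1,2\}$, there is a set $P\subset\mathbb R^d$ for which the guarantee of Theorem 3.4 requires $\Omega(k/\varepsilon^{\max(1,d/2)})$ batches.*

*(ii) There is a set $P\subset\mathbb R^d$ for which each of the two guarantees of Theorem 4.2, by itself, requires $\Omega(k/\varepsilon^{(d+1)/2})$ batches.*

*Proof:* In each case we describe a gadget, with an integer parameter $s\ge2$, and a finitely supported random pair of centers for it. The set $P$ consists of $\lfloor k/2\rfloor$ translates of the gadget, and $C$ contains the random pair of each translate.

We place the translates sufficiently far apart. Then each is served by its own two centers, and a pair of points from different translates has arbitrarily large loss. So the hypothesis of Lemma A.1 only needs to be checked inside a gadget.

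*A grid.* The gadget is $\{0,\dots,s-1\}^d$, with unit weights. Choose a coordinate $j$ and a threshold $t\in\{\frac12,\frac32,\dots,s-\frac32\}$ uniformly at random. The centers are $(t\pm s)e_j$. All distances inside a gadget are $O(s)$, so $\mathrm{cost}_C(P)=O(ns^z)$.

The squared distances from a point $p$ to the two centers differ by $4s|p_j-t|\ge2s$. Hence a pair separated by the hyperplane $x_j=t$ has loss $\Omega(s^{z-1})$. Any pair is separated with probability at least $1/(ds)$, so we can take $\gamma=\Omega(s^{z-2})$.

By Lemma A.1, a partition into at most $n/2$ batches has loss $\Omega(\mathrm{cost}_C(P)/s^2)$ for some $C$. For a suitable $s=\Theta(\varepsilon^{-1/2})$, this exceeds $\varepsilon\,\mathrm{cost}_C(P)$. So more than $n/2=\Omega(k/\varepsilon^{d/2})$ batches are needed.

*A geometric progression.* For $d=1$ we use an instance of the kind found in [HK04, BBH+20]. The gadget has the points $4^i$ with weights $4^{-iz}$, for $i=1,\dots,s$. The centers are $0$ and $4^i$, for a uniformly random $i$. Each point pays at most $1$, so $\mathrm{cost}_C(P)\le n$.

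For $j<i$, the pair $\{4^j,4^i\}$ has loss at least $\min(1,3^z-1)=1$ when $i$ is chosen. Thus $\gamma=1/s$. A suitable $s=\Theta(1/\varepsilon)$ gives the bound $\Omega(k/\varepsilon)$. This completes (i).

*A pyramid.* For (ii), the gadget consists of the points $4^i(u,s)$ with weights $4^{-i}$, where $u\in\{0,\dots,s-1\}^{d-1}$ and $i=1,\dots,s^2$. It has $s^{d+1}$ points. Serving each translate from its apex shows that $\mathrm{opt}=O(ns)$.

Choose one of the following two families at random (the second, if $d=1$), and choose a hyperplane $H$ uniformly from it.

- The hyperplanes $x_j=(t/s)\,x_d$, for $j<d$ and $t\in\{\frac12,\dots,s-\frac32\}$. Two points with different $u$ are separated by such a hyperplane with probability $\Omega(1/s)$. Both then have $w_p\,\mathbf d(p,H)\ge1/(2\sqrt2)$.
- The hyperplanes $x_d=2\cdot4^is$, for $i=1,\dots,s^2$. Two points at levels $i<i'$ are separated by the $i$th of these, which is chosen with probability $\Omega(1/s^2)$. Both then have $w_p\,\mathbf d(p,H)\ge s/2$.

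The two centers are mirror images in $H$, at distance $D$ from $H$ along a fixed normal line. As $D\to\infty$, the loss of a separated pair tends to $2\min\bigl(w_p\mathbf d(p,H),\,w_q\mathbf d(q,H)\bigr)$. So $\gamma=\Omega(1/s)$ for large $D$.

A partition into at most $n/2$ batches therefore has loss $\Omega(n/s)$ for some $C$. For a suitable $s=\Theta(\varepsilon^{-1/2})$, this exceeds $2\varepsilon\,\mathrm{opt}$. Since $n=\Omega(k/\varepsilon^{(d+1)/2})$, the claim about the loss follows.

It remains to treat the means. After fixing $D$, take the translation vectors to be $Tv_1,Tv_2,\dots$, where $T$ is large and the $v_i$ are generic. There are finitely many possible batches. So we may assume that, for every batch meeting two translates, the corresponding weighted average of the $v_i$ differs from all the $v_i$. The mean of such a batch is at distance $\Omega(T)$ from all the centers, while $\mathrm{cost}_C(P)$ and $\mathrm{opt}$ stay bounded as $T$ grows. A partition with such a batch thus violates the second guarantee.

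Otherwise, every batch $B$ lies in one translate. For either center $c$ of that translate, $\mathrm{cost}_c(B)-w(B)\|\overline B-c\|$ tends to $0$ as $D\to\infty$, uniformly in $B$. Hence

$$\mathrm{cost}_C(\mathcal S(\mathcal B))-\mathrm{cost}_C(P)\ge\mathrm{loss}_C(\mathcal B)-o(1).$$

If $|\mathcal B|\le n/2$ and $D$ was chosen large enough, this exceeds $\varepsilon\,\mathrm{opt}$ for the set $C$ found above. ■
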